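# Sharp Determinantal Bounds on the Empirical ℓ^p Covering Numbers of Kernel Balls, 1 ≤ p < 2, and the Threshold for Estimating Them Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Xu, Zou and Zhang asked for an efficient way to estimate the empirical $\ell^1$ covering number in their generalization bound for regularization algorithms. We treat this problem for balls of reproducing kernel Hilbert spaces. Let $H(\varepsilon)$ be the logarithm of the covering number on a given sample, and let $F(\varepsilon)$ be a truncated log-determinant of the Gram matrix, minimized over reweightings of the sample. For every kernel and sample we prove
$$F\big(\sqrt{2e/\pi}\,\varepsilon\big)\le H(\varepsilon)\le F\big((1-\delta)\varepsilon\big)+C_\delta ,$$
and neither factor in the radius can be improved. The quantity $F$ is the value of a convex program. If a constant factor in $H$ is tolerated, then $H$ can be estimated in polynomial time with any factor above $\sqrt{\pi/2}$ in the radius, and with no factor below it unless P = NP. Both results extend, with explicit constants, to $\ell^p$ for $1\le p<2$. Up to absolute constants, we also determine the worst covering number over samples of a given size, which is then efficiently computable on finite input spaces, and the covering number of the set of outputs of kernel regularization with the absolute loss and arbitrary real labels.

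*Keywords:* Empirical covering number; reproducing kernel Hilbert space; regularization algorithm; Grothendieck inequality; Brascamp–Lieb inequality.

AMS Subject Classification: 68Q32, 47B06, 46E22, 68Q17

## 1. Introduction

Covering numbers are a standard measure of capacity in the analysis of regularization algorithms. Chang, Xu, Zou and Zhang [7] based their first generalization bound on the empirical $\ell^1$ covering number, because it reflects both the hypothesis space and the data. Having no way to evaluate it, they returned to the uniform metric and listed its efficient estimation as their first open problem. Three lines of earlier work bear on this question.

The first uses smoothness. Cucker and Smale [8] and Zhou [25] bounded covering numbers of a ball of a reproducing kernel Hilbert space (RKHS) through the regularity of the kernel. These bounds do not depend on the sample.

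The second uses eigenvalues of the kernel operator or of the Gram matrix [22, 23, 24]. In the empirical $\ell^2$ metric the ball is an ellipsoid, whose entropy is well understood [9]. The same eigenvalues can overestimate the $\ell^1$ entropy exponentially, as Example 1 will show.

The third is the geometry of operators from Hilbert space into $L_p$. Comparisons between entropy numbers and other $s$-numbers, with unspecified constants, go back to [10, 17]. Sharp constants are known at the two ends of the range of radii:

- Deciding whether one ball suffices means computing an operator norm. The little Grothendieck inequality [18] and Nesterov's algorithm [15] do this for $\ell^1$ within the factor $\sqrt{\pi/2}$, which is optimal unless P = NP [6]. See [4, 14] for other $p$.
- As the radius tends to zero, covering is governed by volume. Ball [2], using Lewis's change of density [13], found the largest volume ratio of a subspace of $L_p$.

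In this paper we show that a single convex program gives sharp bounds at every radius. It reweights the sample so as to minimize $\sum_j\ln_+(\sigma_j/\varepsilon)$, where the $\sigma_j^2$ are the eigenvalues of the reweighted Gram matrix. For $p=1$, its value determines the logarithm of the covering number up to an additive constant and any factor above $\sqrt{2e/\pi}\approx1.3155$ in the radius. If a multiplicative constant in the entropy is allowed, any factor above $\sqrt{\pi/2}\approx1.2533$ suffices. In this sense the little Grothendieck inequality holds for all entropy numbers with the same constant as for the norm, and this constant is the exact threshold for polynomial-time estimation unless P = NP.

Section 2 fixes notation and states the results that we quote. Section 3 proves the determinantal bounds and their optimality. Section 4 determines the computational threshold. Section 5 treats the worst-case covering number used in [7] and the outputs of regularization algorithms. Section 6 concludes.

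## 2. Preliminaries

### 2.1. *Notion and notations*

Let $K$ be a positive semidefinite kernel on a set $\mathcal X$, and let $x_1,\dots,x_m$ be a sample with Gram matrix $\mathbf K$. Choose vectors $\phi_1,\dots,\phi_m$ spanning some $\mathbb R^n$ with $\langle\phi_i,\phi_j\rangle=\mathbf K_{ij}$, and put
$$Tv=(\langle\phi_i,v\rangle)_{i=1}^m .$$
We write $|\cdot|$ for the Euclidean norm and $D$ for its unit ball. The restriction of the unit ball of the RKHS to the sample is $T(D)$. A ball of radius $R$ is handled by replacing $\varepsilon$ with $\varepsilon/R$ below.

Let $\mu_1,\dots,\mu_m>0$ sum to one, and set
$$\|f\|_p=\Big(\sum_i\mu_i|f_i|^p\Big)^{1/p},\qquad \|T\|=\max_{v\in D}\|Tv\|_p .$$
Lemma 6 and Theorem 1 hold for every such $\mu$. Elsewhere $\mu_i=1/m$ unless stated otherwise. Indices with $\phi_i=0$ are left out of sums over $i$, since every function in the RKHS vanishes at those points.

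**Definition 1.** The *empirical entropy* $H_p(\varepsilon)$ is the natural logarithm of the least number of closed $\|\cdot\|_p$-balls of radius $\varepsilon$, with centers in $\mathbb R^m$, that cover $T(D)$.

For $w\in(0,\infty)^m$ put
$$\|f\|_w^2=\sum_i\frac{\mu_if_i^2}{w_i},\qquad M(w)=\sum_i\frac{\mu_i}{w_i}\phi_i\phi_i^{\top}.$$
Let $\sigma_j(w)^2$ be the eigenvalues of $M(w)$. They are the nonzero eigenvalues of the reweighted Gram matrix
$$\mathbf K_w=\Big(\sqrt{\frac{\mu_i\mu_j}{w_iw_j}}\,\mathbf K_{ij}\Big)_{i,j}.$$
In the Euclidean norm $\|\cdot\|_w$, the set $T(D)$ is an ellipsoid with semi-axes $\sigma_j(w)$.

**Definition 2.** Let $1\le p<2$ and $q=p/(2-p)$. A weight vector $w$ is *admissible* if $\sum_i\mu_iw_i^q\le1$. With $\ln_+t=\max\{\ln t,0\}$, define
$$\Phi(w,\varepsilon)=\sum_j\ln_+\frac{\sigma_j(w)}{\varepsilon},\qquad F_p(\varepsilon)=\inf_{w\text{ admissible}}\Phi(w,\varepsilon).$$

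Hölder's inequality gives
$$\|f\|_p\le\|f\|_w\quad\text{for admissible }w. \tag{2.1}$$

Two constants will appear. With $g$ a standard normal variable, they are
$$\gamma_p=(\mathrm E|g|^p)^{1/p},\qquad \nu_p=\frac{2\,\Gamma(1+1/p)\,(pe)^{1/p}}{\sqrt{2\pi e}} .$$
In particular $1/\gamma_1=\sqrt{\pi/2}$ and $\nu_1=\sqrt{2e/\pi}$.

### 2.2. *Main tools*

We quote four results. The first is Ball's geometric form of the Brascamp–Lieb inequality.

**Lemma 1** [2]**.** *Let $u_i$ be unit vectors in $\mathbb R^k$ and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$. For nonnegative integrable functions $h_i$ on $\mathbb R$,*
$$\int_{\mathbb R^k}\prod_ih_i(\langle u_i,x\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}h_i\Big)^{c_i}.$$

Write $N(A,B)$ for the least number of translates of $B$ that cover $A$.

**Lemma 2** [20, 21]**.** *There is an absolute constant $C$ such that, in $\mathbb R^k$, we have $N(RD,D)\le Ck^3R^k$ for $R\ge1$, and*
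$$N(A,B)\le Ck^3\,\frac{\operatorname{vol}(A+B)}{\operatorname{vol}(B)}$$
*for all symmetric convex bodies $A$ and $B$.*

**Lemma 3** [4, 6]**.** *Fix $1\le p<2$ and $1<b<1/\gamma_p$. Given a rational matrix $T$ and a rational $\varepsilon>0$, it is NP-hard to distinguish $\|T\|\le\varepsilon$ from $\|T\|\ge b\varepsilon$.*

**Lemma 4** [1]**.** *There are absolute constants $\alpha,\beta>0$ such that every symmetric convex body $Z$, with polar $Z^\circ$, satisfies*
$$\ln N(D,\alpha tZ^\circ)\le\beta\ln N(Z,tD)\quad\text{for all }t>0 .$$

## 3. Bounds of the Empirical Covering Number

We begin with two lemmas. The first is a uniform version of the known entropy estimate for ellipsoids. Its proof follows the block method of Dumer, Pinsker and Prelov [9].

**Lemma 5.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that every ellipsoid $E$ with semi-axes $\sigma_j$ satisfies*
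$$\ln N(E,\varepsilon D)\le\min\Big\{\sum_j\ln_+\frac{5\sigma_j}{\varepsilon},\ \ \sum_j\ln_+\frac{\sigma_j}{(1-\delta)\varepsilon}+C_\delta\Big\}.$$

**Proof.** Put $r=\varepsilon/\sqrt2$. The projection of $E$ onto the axes with $\sigma_j>r$ contains a ball of radius $r$. By the usual volume bound for a maximal separated set, it is covered by $\prod_{\sigma_j>r}(3\sigma_j/r)$ such balls. The remaining coordinates have norm at most $r$. Since $3\sqrt2<5$, the first bound follows.

For the second bound, choose $\eta\in(0,1)$ with $(1+\eta)^{5/2}\le1/(1-\delta)$, and rescale so that $\varepsilon=\sqrt{1+\eta}$. Fix $J$ with $(1+\eta)^{J-1}\ge1/\eta$. Split the axes into blocks:

- block $0$ has $\sigma_j\le1$;
- block $l$, for $1\le l<J$, has $(1+\eta)^{l-1}<\sigma_j\le(1+\eta)^l$;
- block $J$ has all the others.

Let $E_l$ be the ellipsoid of block $l$ and $k_l$ its dimension. One unit ball covers $E_0$. For $1\le l<J$ we have $E_l\subset(1+\eta)^lD$, and for the last block $E_J+D\subset(1+\eta)E_J$. By Lemma 2, each nonempty block $l\ge1$ is therefore covered by at most
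$$Ck_l^3\prod_{j\in\text{block }l}(1+\eta)\sigma_j\le C'_\eta\prod_{j\in\text{block }l}(1+\eta)^2\sigma_j$$
unit balls.

Every point of $E$ lies in a product $\prod_lt_lE_l$ with $\sum_lt_l^2\le1$. Round each $t_l^2$ up to a multiple of $\eta/(J+1)$. The number of resulting vectors $t$ is bounded in terms of $\eta$, and each has $\sum_lt_l^2\le1+\eta$. For each of them, the product of the dilated covers has radius at most $\sqrt{1+\eta}$. Hence
$$\ln N(E,\varepsilon D)\le\sum_j\ln_+\big((1+\eta)^2\sigma_j\big)+C_\delta ,$$
which gives the second bound. □

The next lemma describes the optimal weights. They are a truncated form of Lewis weights [13]. Similar fractional optimality conditions occur in Nikolov's work on subdeterminants [16].

**Lemma 6.** *The function $y\mapsto\Phi(e^y,\varepsilon)$ is convex, and the infimum defining $F_p(\varepsilon)$ is attained at some $w$. Suppose $F_p(\varepsilon)>0$, and put*
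$$\psi_i=\varepsilon^{-1}\sqrt{\mu_i/w_i}\,\phi_i,\qquad M=\sum_i\psi_i\psi_i^\top .$$
*Then there is a symmetric matrix $P$ commuting with $M$, with $0\preceq P\preceq I$, such that:*

(a) *$P$ is the identity on the eigenspaces of $M$ with eigenvalue greater than $1$, and zero on those with eigenvalue less than $1$;*

(b) *with $d=\operatorname{tr}P\ge1$,*
$$c_i:=\psi_i^\top M^{-1}P\,\psi_i=d\,\mu_iw_i^q\quad\text{for all }i. \tag{3.1}$$

**Proof.** By eigenvalue interlacing,
$$2\Phi(e^y,\varepsilon)=\max_U\ \ln\det\big(\varepsilon^{-2}U^\top M(e^y)U\big). \tag{3.2}$$
Here $U$ ranges over matrices with orthonormal columns, and the matrix with no columns contributes $0$. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $y$. Its logarithm is therefore convex, and so is the maximum.

Admissible weights are bounded above. Also $\Phi(w,\varepsilon)\to\infty$ as any $w_i\to0$, because $\max_j\sigma_j(w)^2\ge\mu_i|\phi_i|^2/w_i$. Hence a minimizer $w$ exists.

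Let $U$ attain the maximum in (3.2) at this $w$. Equality in interlacing gives
$$\operatorname{tr}\big((M-I)UU^\top\big)=\operatorname{tr}(M-I)_+ .$$
Thus the projection $UU^\top$ has property (a), and so it commutes with $M$. The derivative of the corresponding log-determinant with respect to $y_i$ is
$$-\psi_i^\top U(U^\top MU)^{-1}U^\top\psi_i=-\psi_i^\top M^{-1}UU^\top\psi_i .$$

The subdifferential of the maximum (3.2) is the convex hull of these gradients. The constraint $\sum_i\mu_ie^{qy_i}\le1$ is convex and strictly feasible. The Kuhn–Tucker conditions therefore give a convex combination $P$ of the maximizing projections, and a number $\xi\ge0$, such that $c_i=\xi\mu_iw_i^q$ for all $i$.

Now $\sum_ic_i=\operatorname{tr}P=d$, and $d\ge1$ because $F_p(\varepsilon)>0$. So $\xi>0$, the constraint is active, and $\xi=d$. □

We can now prove the main result.

**Theorem 1.** *Let $1\le p<2$. The following hold for every kernel, every sample and every $\varepsilon>0$.*

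(i) *For every $\delta\in(0,1)$, with $C_\delta$ depending only on $\delta$,*
$$F_p(\nu_p\varepsilon)\le H_p(\varepsilon)\le\min\big\{F_p(\varepsilon/5),\ F_p((1-\delta)\varepsilon)+C_\delta\big\}.$$

(ii) *For every $b>1/\gamma_p$ there is a constant $a$, depending only on $p$ and $b$, such that*
$$F_p(b\varepsilon)\le a\,H_p(\varepsilon).$$

**Proof.** The upper bounds in (i) follow from (2.1) and Lemma 5, applied to $T(D)$ in the norm $\|\cdot\|_w$.

For the lower bounds, fix $b>0$ and put $N=\exp H_p(\varepsilon/b)$. We compare $\ln N$ with $F_p(\varepsilon)$, which we may assume to be positive. The argument has four steps.

**Step 1. Coordinates.** Take $w,M,P,d,c_i$ from Lemma 6. Let $V$ be the range of $P$ and let $k=\dim V$. Choose an orthonormal basis $e_1,\dots,e_k$ of $V$ with $Me_j=\rho_je_j$ and $Pe_j=\theta_je_j$. By (a), for each $j$,
$$\text{either }\ \rho_j=1,\qquad\text{or }\ \rho_j>1\ \text{ and }\ \theta_j=1. \tag{3.3}$$
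Moreover $F_p(\varepsilon)=\frac12\sum_j\ln\rho_j$.

Put $S=(M^{-1}P)^{1/2}$ and $u_i=S\psi_i/\sqrt{c_i}$. The $u_i$ are unit vectors in $V$, and $\sum_ic_iu_iu_i^\top=SMS=P$. Therefore
$$\sum_ic_iu_iu_i^\top+\sum_j(1-\theta_j)e_je_j^\top=I_V. \tag{3.4}$$

For $x\in V$ let $Ax=TSx$. By (3.1),
$$(Ax)_i=\varepsilon\sqrt d\,w_i^{(1+q)/2}\langle u_i,x\rangle .$$
Since $p(1+q)/2=q$, a second use of (3.1) gives
$$\|Ax\|_p^p=\varepsilon^pd^{\,p/2-1}\sum_ic_i|\langle u_i,x\rangle|^p. \tag{3.5}$$
In particular $A$ is injective on $V$.

**Step 2. From a cover to an integral inequality.** For $s\in(0,1]$ define a measure on $V$ by
$$\omega(dx)=\exp\big(-\tfrac12x^\top(I-sP)x\big)\,dx .$$
Its density is even and log-concave. Marginals of log-concave functions are log-concave [19], so for each $r>0$ the function
$$y\mapsto\omega\{x:\|Ax-y\|_p\le r\}$$
is finite, even and log-concave on $\mathbb R^m$. It is therefore largest at $y=0$.

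The map $A$ sends $\{x:|Sx|\le t\}$ into $tT(D)$, which is covered by $N$ balls of radius $t\varepsilon/b$. Writing $W(x)=b\|Ax\|_p/\varepsilon$, we obtain
$$\omega\{|Sx|\le t\}\le N\,\omega\{W\le t\}\quad\text{for all }t>0 .$$
Integrating against $st\,e^{-st^2/2}dt$ yields
$$\int e^{-s|Sx|^2/2}\,d\omega\le N\int e^{-sW^2/2}\,d\omega. \tag{3.6}$$

The left side is a Gaussian integral. By (3.3) it equals
$$(2\pi)^{k/2}\prod_j\Big(1-s\theta_j+\frac{s\theta_j}{\rho_j}\Big)^{-1/2}=(2\pi)^{k/2}\prod_j\Big(1-s+\frac s{\rho_j}\Big)^{-1/2}. \tag{3.7}$$

**Step 3. The right side of (3.6).** Concavity of $t\mapsto t^{p/2}$ gives $(W^2/d)^{p/2}\le1+\frac p2(W^2/d-1)$. Together with (3.5) and $\sum_ic_i=d$, this says that
$$\frac{W^2}2\ge\sum_ic_i\Big(\frac{|b\langle u_i,x\rangle|^p-1}{p}+\frac12\Big).$$
We also have
$$x^\top(I-sP)x=(1-s)\sum_ic_i\langle u_i,x\rangle^2+\sum_j(1-\theta_j)\langle e_j,x\rangle^2 .$$
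Define
$$\chi(t)=\frac{t^2-1}2+\frac{1-|bt|^p}p,\qquad h(t)=e^{-t^2/2+s\chi(t)},\qquad\Lambda(s)=\ln\mathrm E\,e^{s\chi(g)} .$$
Then $\int_{\mathbb R} h=\sqrt{2\pi}\,e^{\Lambda(s)}$, and the two preceding relations give
$$\int e^{-sW^2/2}d\omega\le\int_V\prod_ih(\langle u_i,x\rangle)^{c_i}\prod_j\big(e^{-\langle e_j,x\rangle^2/2}\big)^{1-\theta_j}dx .$$
By (3.4) and Lemma 1, the last integral is at most $(2\pi)^{k/2}e^{d\Lambda(s)}$. Combining this with (3.6) and (3.7), we get
$$\ln N\ge-\frac12\sum_j\ln\Big(1-s+\frac s{\rho_j}\Big)-d\,\Lambda(s),\qquad0<s\le1. \tag{3.8}$$

**Step 4. Two choices of $s$.** Since
$$\int_{\mathbb R}e^{-|bt|^p/p}dt=\frac{2\,\Gamma(1+1/p)\,p^{1/p}}b ,$$
we have $\Lambda(1)=\ln(\nu_p/b)$. At $s=1$, inequality (3.8) becomes
$$H_p(\varepsilon/b)\ge F_p(\varepsilon)-d\ln(\nu_p/b). \tag{3.9}$$
Taking $b=\nu_p$ and rescaling $\varepsilon$ proves the lower bound in (i).

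Now let $b>1/\gamma_p$. The function $\Lambda$ depends only on $p$ and $b$, is finite near $0$, and satisfies
$$\Lambda(0)=0,\qquad\Lambda'(0)=\frac{1-(b\gamma_p)^p}{p}<0 .$$
Choose $s_0\in(0,1]$ with $\Lambda(s_0)<0$. The first term on the right of (3.8) is nonnegative, so $d\le H_p(\varepsilon/b)/|\Lambda(s_0)|$. Inserting this into (3.9) gives
$$F_p(\varepsilon)\le\Big(1+\frac{\ln_+(\nu_p/b)}{|\Lambda(s_0)|}\Big)H_p(\varepsilon/b).$$
This proves (ii). □

**Remark 1.** At $\varepsilon=\|T\|$ we have $H_p(\varepsilon)=0$, and (ii) reduces to $\inf_w\max_j\sigma_j(w)\le\|T\|/\gamma_p$. For $p=1$ this is the little Grothendieck inequality with its best constant. For small $\varepsilon$ we have $P=I$, and Step 3 with $s=1$ is Ball's volume argument [2]. At intermediate radii $P$ need not be a projection. The second sum in (3.4), and the matching Gaussian factor in $\omega$, handle this case without loss.

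**Remark 2.** The number $c_i$ is the leverage of the $i$th observation for the reweighted spectral cut-off estimator defined by $P$. It is the sensitivity of the $i$th fitted value to its own label. For $p=1$ and $\mu_i=1/m$, condition (3.1) says that each squared residual is divided by a weight proportional to this sensitivity. This is an exact link between the covering number and a stability quantity, of the kind sought in [7].

**Remark 3.** In [7] the centers of a cover must belong to the class. Theorems 1 and 2 also hold under that convention. Our covers consist of $\|\cdot\|_w$-balls, and projecting their centers onto the convex set $T(D)$ does not increase the radius.

To prove optimality we need one elementary estimate.

**Lemma 7.** *Let $f\in\mathbb R^m$ satisfy $\|f\|_p=1$. Covering the $2^s$ vectors $(\pm f,\dots,\pm f)\in\mathbb R^{ms}$ by $\|\cdot\|_p$-balls of radius $1-\delta$ takes at least $e^{\delta^2s/2}$ balls.*

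**Proof.** Let $\varphi$ be a linear functional of norm one with $\varphi(f)=1$. Given a center $(y_1,\dots,y_s)$, let $t_j$ be $\varphi(y_j)$ truncated to $[-1,1]$. For signs $\xi_j$, the distance from $(\xi_1f,\dots,\xi_sf)$ to the center is at least
$$\frac1s\sum_j|\xi_j-t_j|=1-\frac1s\sum_j\xi_jt_j .$$
By Hoeffding's inequality, this is at most $1-\delta$ for at most a fraction $e^{-\delta^2s/2}$ of the sign vectors. □

**Proposition 1.** *The radius factors $\nu_p$, $1$ and $1/\gamma_p$ in Theorem 1 are optimal, in the following sense.*

(i) *If $b<\nu_p$, then $F_p(b\varepsilon)-H_p(\varepsilon)$ is unbounded above over all Gram matrices and radii.*

(ii) *If $b>1$, then $H_p(\varepsilon)$ can be arbitrarily large while $F_p(b\varepsilon)=0$.*

(iii) *If $b<1/\gamma_p$, then $H_p(\varepsilon)=0<F_p(b\varepsilon)$ is possible.*

**Proof.** For (i) and (ii) take $\mathbf K=mI$, so that $T(D)=\sqrt m\,D$. By convexity and symmetry, $w=\mathbf 1$ is optimal. Hence $F_p(\varepsilon)=m\ln_+(1/\varepsilon)$.

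Let $B$ be the unit ball of $\|\cdot\|_p$. Its volume is $(2m^{1/p}\Gamma(1+1/p))^m/\Gamma(1+m/p)$, and Stirling's formula gives
$$\nu_{p,m}:=\Big(\frac{\operatorname{vol}B}{\operatorname{vol}(\sqrt m\,D)}\Big)^{1/m}\longrightarrow\nu_p .$$
For fixed $m$, Lemma 2 yields
$$\liminf_{\varepsilon\to0}\big(F_p(b\varepsilon)-H_p(\varepsilon)\big)\ge m\ln(\nu_{p,m}/b)-\ln(Cm^3).$$
For $b<\nu_p$ the right side tends to infinity with $m$, which proves (i).

The class contains $\{\pm1\}^m$. For $b>1$, Lemma 7 gives $H_p(1/b)\ge(1-1/b)^2m/2$, whereas $F_p(1)=0$. This proves (ii).

For (iii) we use the classical extremal example. Let the $\phi_i$ approximate the uniform distribution on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For large $n$ and a fine enough approximation, $\|T\|$ is arbitrarily close to $\gamma_p$, so we may assume $b\|T\|<1$. Every admissible $w$ has $\frac1m\sum_iw_i\le1$, and hence
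$$\operatorname{tr}M(w)=\frac nm\sum_i\frac1{w_i}\ge n .$$
Thus $\max_j\sigma_j(w)\ge1$, and $\varepsilon=\|T\|$ gives the claim. □

**Example 1 (Outliers).** Let $m=r^2$. Suppose that $m-r$ of the feature vectors equal one unit vector, and that the other $r$ are orthonormal and orthogonal to it. For
$$8m^{-3/4}\le\varepsilon\le\tfrac12m^{-1/2},$$
the unweighted eigenvalues give $\Phi(\mathbf 1,\varepsilon)\ge\sqrt m\,\ln2$.

Now take $w_i=1/2$ on the cluster and $w_i=m/(2r)$ on the outliers. These weights are admissible for $p=1$. One semi-axis is at most $\sqrt2$, and the others equal $\sqrt2\,m^{-3/4}<\varepsilon/5$. Theorem 1 gives $H_1(\varepsilon)\le\ln m$. Reweighting is therefore essential, even when $K(x,x)=1$.

## 4. Bounds of Computational Accuracy

In this section $p\in[1,2)$ is a fixed rational number. The input is a rational positive semidefinite $m\times m$ matrix $\mathbf K$ and a rational $\varepsilon>0$.

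**Theorem 2.**

(i) *For every $b>\nu_p$ there are a constant $C$ and a deterministic polynomial-time algorithm whose output satisfies*
$$H_p(b\varepsilon)-C\le\widehat H\le H_p(\varepsilon).$$

(ii) *For every $b>1/\gamma_p$ there are a constant $a$ and a deterministic polynomial-time algorithm whose output satisfies*
$$a^{-1}H_p(b\varepsilon)\le\widehat H\le a\,H_p(\varepsilon). \tag{4.1}$$

(iii) *For every $1\le b<1/\gamma_p$ and $\eta\in(0,1)$, it is NP-hard to distinguish $H_p(\varepsilon)=0$ from $H_p(b\varepsilon)\ge m^{1-\eta}$. In particular, unless P = NP, no deterministic polynomial-time algorithm achieves (4.1) for such $b$, whatever the constant $a$.*

**Proof.** **Step 1. Computing $F_p$.** By Lemma 6, $F_p(\varepsilon)$ is the minimum of the convex function $\Phi(e^y,\varepsilon)$ over the convex set $\frac1m\sum_ie^{qy_i}\le1$. This function is $m$-Lipschitz in the maximum norm, and it can be evaluated to any precision from the eigenvalues of $\mathbf K_w$. A minimizer satisfies
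$$\ln\frac{\mathbf K_{ii}}{m\varepsilon^2}-2\Phi(\mathbf 1,\varepsilon)\le y_i\le\ln m ,$$
so it lies in a box of polynomial size. The ellipsoid method [11] therefore computes $F_p(\varepsilon)$ within any $\zeta>0$, in time polynomial in the input length and $\ln(1/\zeta)$.

**Step 2. The algorithms.** For (i), choose a rational $b_1\in(\nu_p,b)$ and approximate $F_p(b_1\varepsilon)$ from below within $1$. Theorem 1(i) gives both inequalities.

For (ii), choose rationals $1/\gamma_p<b_1<b_2<b$ and put $\zeta=\ln(b_2/b_1)$. Let $\widehat H\ge0$ approximate $F_p(b_1\varepsilon)$ from below within $\zeta/2$. Theorem 1(ii) gives the upper bound in (4.1). For the lower bound there are two cases.

If $F_p(b_2\varepsilon)=0$, then $H_p(b\varepsilon)=0$ by (2.1), and there is nothing to prove.

Otherwise every admissible $w$ has a semi-axis larger than $b_2\varepsilon$. Then $F_p(b_1\varepsilon)\ge\zeta$, and so $\widehat H\ge F_p(b_1\varepsilon)/2$. By Theorem 1(i), for a constant $C$ depending only on $b_1/b$,
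$$H_p(b\varepsilon)\le F_p(b_1\varepsilon)+C\le2(1+C/\zeta)\,\widehat H .$$

**Step 3. Hardness.** Fix $b'\in(b,1/\gamma_p)$ and put $\delta=1-b/b'$. Take an instance $(T,\varepsilon)$ of Lemma 3 with gap $b'$, where $T$ has $m_0$ rows. Choose an integer $s$, polynomial in $m_0$, with $s^\eta\ge2m_0/\delta^2$.

Let $\mathbf K$ be block diagonal with $s$ copies of $s\,TT^\top$, so that $m=m_0s$. The corresponding class is
$$\Big\{(\sqrt s\,Tv_1,\dots,\sqrt s\,Tv_s):\ \sum_j|v_j|^2\le1\Big\}.$$
Since $p\le2$, each of its elements has norm at most $\|T\|$. Hence $\|T\|\le\varepsilon$ implies $H_p(\varepsilon)=0$.

The class also contains all vectors $(\pm f,\dots,\pm f)$ for some $f$ with $\|f\|_p=\|T\|$. If $\|T\|\ge b'\varepsilon$, Lemma 7 gives
$$H_p(b\varepsilon)\ge\delta^2s/2\ge m^{1-\eta}.$$
This completes the proof. □

**Remark 4.** Part (iii) only amplifies the known hardness of the operator norm [4, 6]. The new point is that (ii) matches it at every radius. Some restriction on $p$ is necessary. For $p=4$, an estimate (4.1) with any constants would approximate the $2\to4$ norm within a constant factor, which cannot be done in polynomial time under the exponential time hypothesis [3].

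## 5. Specifications to Regularization Algorithms

Theorem 1 of [7] uses the largest empirical covering number over all samples of size $m$. Accordingly, let $H_p(\varepsilon,m)$ be the supremum of $H_p(\varepsilon)$ over $\mathcal X^m$, and let $H_p^*(\varepsilon)=\sup_mH_p(\varepsilon,m)$. Define
$$G_m(\varepsilon)=\max_{0\le r\le m}\ \sup_{x_1,\dots,x_r\in\mathcal X}\ \frac12\ln\det\Big(\frac{K(x_i,x_j)}{r\varepsilon^2}\Big)_{i,j\le r},$$
where $r=0$ contributes $0$.

**Theorem 3.** *Let $1\le p<2$, and let $K$ be any kernel.*

(i) *For every $b>\nu_p$ there is a constant $C$, depending only on $p$ and $b$, such that*
$$H_2^*(b\varepsilon)-C\le H_p^*(\varepsilon)\le H_2^*(\varepsilon).$$

(ii) *For every $m$,*
$$G_m(6\varepsilon)\le H_p(\varepsilon,m)\le G_m(\varepsilon/9).$$
*If $\mathcal X$ is finite and its rational Gram matrix is given, one can compute in deterministic polynomial time a number $\widehat H$ with*
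$$H_p(C\varepsilon,m)-1\le\widehat H\le H_p(\varepsilon,m),$$
*where $C$ is an absolute constant.*

**Proof.** (i) The second inequality holds because $\|\cdot\|_p\le\|\cdot\|_2$. For the first, fix a sample and a number $t\in(\nu_p\varepsilon,b\varepsilon)$, say the midpoint. Lemma 5 gives $H_2(b\varepsilon)\le\Phi(\mathbf 1,t)+C$.

Replace the uniform distribution on the sample by a probability vector $\mu$ that maximizes $\Phi(\mathbf 1,t)$, and discard points of zero mass. We claim that $w=\mathbf 1$ is optimal for this $\mu$. The argument is that of Kiefer and Wolfowitz [12].

Let $U$, with $r$ columns, attain the maximum in (3.2) at $y=0$. Then $\mu$ also maximizes $\ln\det(U^\top M(\mathbf 1)U)$ over probability vectors. Its partial derivatives in the $\mu_i$ are therefore equal on the support of $\mu$, and by homogeneity they equal $r$. It follows that the derivative of this log-determinant with respect to $y_i$, at $y=0$, is $-r\mu_i$. By convexity and Jensen's inequality, every admissible $w$ satisfies
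$$2\Phi(w,t)\ge2\Phi(\mathbf 1,t)-r\sum_i\mu_i\ln w_i\ge2\Phi(\mathbf 1,t).$$

Theorem 1(i), applied with this $\mu$, now gives $\Phi(\mathbf 1,t)\le H_p(t/\nu_p)$. Approximate $\mu$ by the frequencies of a sample with repeated points. Since $t/\nu_p>\varepsilon$, the last entropy is at most $H_p^*(\varepsilon)$. This proves (i).

(ii) For any sample, the product of the $r$ largest eigenvalues of $\mathbf K/m$ is at most
$$m^{-r}\sum_{|I|=r}\det\mathbf K_I\le(e/r)^r\max_{|I|=r}\det\mathbf K_I ,$$
where $\mathbf K_I$ denotes a principal submatrix. Hence $\Phi(\mathbf 1,t)\le G_m(t/\sqrt e)$. Theorem 1(i) and $5\sqrt e<9$ give the upper bound.

Conversely, take $r\le m$ points with nonsingular Gram matrix $\mathbf K'$. Form a sample of size $m$ in which each occurs at least $\lfloor m/r\rfloor\ge m/(2r)$ times. On this sample,
$$\|f\|_p\ge\frac1{2r}\sum_{i\le r}|f(x_i)| .$$
Restricted to the $r$ points, the class has volume at least $(2/\sqrt r)^r\sqrt{\det\mathbf K'}$. A ball of radius $\varepsilon$ has volume at most $(4r\varepsilon)^r/r!\le(4e\varepsilon)^r$; for a center that differs between copies of a point, replace its values by their medians and use the same bound. The ratio of the volumes, together with $2e<6$, gives the lower bound.

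Finally, Nikolov's algorithm [16] approximates the largest principal minor of order $r$ within a factor $e^{O(r)}$ in deterministic polynomial time. Apply it for every $r\le\min\{m,|\mathcal X|\}$. In the definition of $G_m$, such a factor amounts to an absolute factor in the radius. □

To justify the volume estimate for arbitrary centers in full, note that the set of $f\in\mathbb R^r$ within distance $\varepsilon$ of a center $y\in\mathbb R^m$ has a volume that is an even log-concave function of $y$. As in Step 2 of Theorem 1, it is largest at $y=0$.

We now turn to the functions that a regularization algorithm can actually return. Let the loss $\ell(t,y)$ be convex and $L$-Lipschitz in $t\in\mathbb R$, and let
$$f_{\mathbf z}=\arg\min_f\Big\{\frac1m\sum_i\ell(f(x_i),y_i)+\lambda\|f\|_K^2\Big\},$$
where $f$ ranges over the whole RKHS. Keep the inputs fixed and let the labels vary. Write $H^\lambda(\varepsilon)$ for the logarithm of the $\|\cdot\|_1$ covering number of the resulting vectors $(f_{\mathbf z}(x_i))_{i\le m}$.

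**Theorem 4.** *For every such loss,*
$$H^\lambda(\varepsilon)\le2F_1\Big(\sqrt{\frac{2\lambda\varepsilon}{5L}}\Big).$$
*For the absolute loss with arbitrary real labels, there is an absolute constant $C$ such that also*
$$H^\lambda(\varepsilon)\ge C^{-1}F_1\big(C\sqrt{\lambda\varepsilon}\big).$$

**Proof.** Put $\tau=L/(2\lambda)$ and
$$Z=\Big\{\frac1m\sum_i\xi_i\phi_i:\ \xi\in[-1,1]^m\Big\}.$$
The subgradient condition for $f_{\mathbf z}$ reads
$$f_{\mathbf z}=\frac\tau m\sum_i\xi_iK(x_i,\cdot),\qquad -L\xi_i\in\partial\ell(f_{\mathbf z}(x_i),y_i).$$
Hence every output lies in $\tau T(Z)$. For the absolute loss every element of $\tau T(Z)$ is an output: take the labels equal to that element.

Let $w$ be admissible for $p=1$, and let $f=\tau\mathbf K\xi/m$. Put $\xi_i'=\xi_i\sqrt{w_i/m}$. Then $|\xi'|\le1$ and
$$\big(f_i/\sqrt{mw_i}\big)_i=\tau\mathbf K_w\xi' .$$
So in the norm $\|\cdot\|_w$, the outputs lie in an ellipsoid with semi-axes $\tau\sigma_j(w)^2$. By (2.1) and Lemma 5,
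$$H^\lambda(\varepsilon)\le\sum_j\ln_+\frac{5\tau\sigma_j(w)^2}{\varepsilon}=2\,\Phi\Big(w,\sqrt{\frac\varepsilon{5\tau}}\Big).$$
Minimizing over $w$ proves the upper bound.

For the lower bound, suppose $z,z'\in Z$ and that $\tau Tz$ and $\tau Tz'$ lie in one ball of radius $\varepsilon$. If $\xi$ and $\xi''$ are the coefficient vectors of $z$ and $z'$, then
$$|z-z'|^2=\frac1m\sum_i(\xi_i-\xi_i'')\langle\phi_i,z-z'\rangle\le2\|T(z-z')\|_1\le\frac{4\varepsilon}\tau .$$
Thus $\ln N(Z,2\sqrt{\varepsilon/\tau}\,D)\le H^\lambda(\varepsilon)$. The polar body is $Z^\circ=\{v:\|Tv\|_1\le1\}$, so Lemma 4 gives
$$H_1\big(2\alpha\sqrt{\varepsilon/\tau}\big)\le\beta\,H^\lambda(\varepsilon).$$
Theorem 1(i) finishes the proof. □

**Example 2 (SVMs).** The hinge loss has $L=1$. The customary capacity argument uses only $\|f_{\mathbf z}\|_K\le\lambda^{-1/2}$, and so evaluates the entropy of the unit ball at radius $\varepsilon\sqrt\lambda$. Theorem 4 evaluates it at a radius of order $\sqrt{\varepsilon\lambda}$. If $F_1(t)\le At^{-s}$ for all $t>0$, the bound improves from order $\lambda^{-s/2}\varepsilon^{-s}$ to order $\lambda^{-s/2}\varepsilon^{-s/2}$.

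**Remark 5.** When $K(x,x)\le1$, the uniform stability bound of Bousquet and Elisseeff [5] is $\beta_m=L^2/(2\lambda m)$. The radius in Theorem 4 is then of order $\sqrt{L\varepsilon/(m\beta_m)}$. The kernel, the stability and the data, which are the three factors considered in [7], thus enter a single expression, and for the absolute loss it is sharp up to constants. The set of outputs depends on the sample, so Theorem 4 is not by itself a generalization bound.

## 6. Conclusion

For $1\le p<2$, the empirical $\ell^p$ entropy of an RKHS ball is bounded on both sides by an optimally reweighted log-determinant, with the best possible factors in the radius. The resulting convex program answers the estimation problem of [7] on any given sample. When a constant factor in the entropy is allowed, it attains the polynomial-time threshold $1/\gamma_p$, assuming P ≠ NP. For the supremum over samples of a fixed size we obtained bounds up to absolute constants, and an algorithm only for finite input spaces.

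One question is left open. If only an additive constant in the entropy is allowed, Theorem 2 places the threshold for $p=1$ between $\sqrt{\pi/2}$ and $\sqrt{2e/\pi}$, which differ by about five percent. By Proposition 1, an improved algorithm would have to use more than the value of $F_1$.
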